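# A single inequality ties gradient descent to the regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an empirical risk has no minimizer, gradient descent escapes to infinity, and its *implicit bias* is described by the direction of escape. Ji, Dudík, Schapire, and Telgarsky (2020) proved, for linear predictors and convex, strictly decreasing losses, that this direction exists exactly when the $\ell_2$ regularization path has a limiting direction, and that the two agree. Their proof has three parts: one implication, its converse for separable data, and its converse for general data.

This note proves both implications at once, from first principles and in about a page. The proof compares gradient descent at two radii, $qB$ and $B$, with the regularized solution of radius $B$. It involves no margins and no decomposition of the data, and it applies to *every* differentiable convex function with a finite, unattained infimum.

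## 1 Introduction

A learner can control the size of its predictor by constraining the norm, or it can rely on the preferences of its optimization method. In linear classification the two approaches often have the same outcome. For instance, with the logistic loss on separable data, both gradient descent and weakly regularized solutions approach the maximum-margin direction (Rosset et al., 2004; Soudry et al., 2018).

Ji et al. (2020) showed that the agreement persists for general convex decreasing losses, even when the common direction has a poor margin. The two halves of their proof look quite different. The passage from gradient descent to the regularization path uses only convexity. The passage back uses the margins of individual examples, the integrability of the derivative of the loss, and a splitting of the data into separable and nonseparable parts. This contrast suggests a question:

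> *Is there one elementary argument that gives both implications?*

There is, and it is easy to picture when the two paths are rays from the origin at an angle $\theta$. Inside the ball of radius $B$, gradient descent cannot move away from the best point of that ball. It is therefore at least as close to that point at radius $B$ as it was at radius $qB$, for any $q\in(0,1)$. The law of cosines turns this into $\cos\theta\ge(1+q)/2$, which forces $\theta=0$. The proof below is the same computation with $\cos\theta$ replaced by a limit inferior. It works as soon as *one* of the two paths has a direction, and it does not matter which.

### 1.1 Contributions

Given examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$ and a loss $\ell$, the empirical risk is
$$\mathcal R(w):=\frac1n\sum_{i=1}^n\ell\big(y_i\langle w,x_i\rangle\big).$$
For $f=\mathcal R$, or any other differentiable convex $f:\mathbb R^d\to\mathbb R$, define gradient descent from an arbitrary $w_0$ and the regularization path by
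$$w_{t+1}:=w_t-\eta\nabla f(w_t),\qquad \bar w(B)\in\operatorname*{arg\,min}_{\|w\|\le B}f(w).\tag{1}$$
Any choice of minimizer will do. As in Ji et al. (2020), the step size $\eta>0$ must be small enough that
$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2\qquad\text{for all }t\ge0.\tag{2}$$

The purpose of this note is a short proof of their main theorem.

**Theorem 1** (Ji et al., 2020, Theorem 1; a special case of Theorem 4 below). *Let $\ell$ be convex, differentiable, and strictly decreasing to $0$. Assume that $f=\mathcal R$ has no minimizer and that (2) holds. If one of the limits*
$$\lim_{t\to\infty}\frac{w_t}{\|w_t\|},\qquad\lim_{B\to\infty}\frac{\bar w(B)}{B}$$
*exists, then so does the other, and they are equal.*

Section 2 proves this for general convex functions. The whole proof consists of one textbook estimate for gradient descent (Lemma 2, proved in Appendix A) and the comparison of two radii. Two hypotheses in the detailed statements of Ji et al. (their Theorems 4, 5, and 15) turn out to be unnecessary for the equivalence. One is the bound $\eta\le1/(2\mathcal R(w_0))$. The other is the requirement, for nonseparable data, that $\ell$ be twice continuously differentiable with $\ell''>0$.

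Section 3 returns to classification. It also recovers the supplementary conclusion of their Theorem 15, that both paths converge to the same point on a certain subspace. Theorem 1 does not depend on this supplement.

Section 4 lists some remaining questions.

### 1.2 Related work

The closest work is that of Ji et al. (2020), and two ingredients here come from it. The first is the monotonicity of the distance to $\bar w(B)$, which follows from their Lemma 2. The second is the idea of applying this monotonicity at the first times that gradient descent reaches two given radii. In their Theorem 4, gradient descent is assumed to have a direction $\bar u$, the radii are $\langle\bar w(B),\bar u\rangle$ and $B$, and the conclusion follows from two arguments by contradiction.

For the converse they take another route. They show that the limiting direction has positive margin (Lemma 7), deduce that it is nearly optimal to move along it (Lemma 9), and finish with a perceptron-style summation. For nonseparable data these steps are redone (Lemmas 16 and 17) on top of a structure theorem of Ji and Telgarsky (2019). The new step here is to keep the *ratio* of the two radii fixed. The correlation between the paths then bounds itself, and this one bound replaces all of the arguments just listed.

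Sun et al. (2022, 2023) extended the converse to mirror descent on separable data, building on the original method and generalizing its Lemma 9. Other work compares the two paths at finite times. Suggala et al. (2018) bound their distance for strongly convex, smooth objectives. Wu et al. (2025) show that for smooth convex objectives and $w_0=0$, suitably matched points of the paths form an angle of at most $\pi/4$. Paik et al. (2025) develop the estimate behind Lemma 2 into a general framework. I am not aware of an earlier proof of Theorem 1 that avoids margins, or of the converse for general convex functions.

Two classical ideas are also in use. The distance property in Lemma 2 is a form of Fejér monotonicity, and it underlies the theory of self-contracted curves (Daniilidis et al., 2010). Comparing the scales $qB$ and $B$, and then sending $q$ to $1$, is a familiar device in Tauberian theory (Hardy, 1949).

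## 2 Convergence of either path implies convergence of the other

Throughout this section, $f:\mathbb R^d\to\mathbb R$ is convex, differentiable, and bounded below, and the paths are given by (1). We need three standard properties of gradient descent.

**Lemma 2.** *Assume (2).*

*(a) If $s\le t$ and $f(w)\le f(w_t)$, then $\|w_t-w\|\le\|w_s-w\|$.*

*(b) $f(w_t)\to\inf f$. If $f$ has no minimizer, then $\|w_t\|\to\infty$.*

*(c) Every step has length at most $c:=\sqrt{2\eta\,(f(w_0)-\inf f)}$.*

**Remark 3.** A sufficient condition for (2) is that $\nabla f$ be $\beta$-Lipschitz and $\eta\le1/\beta$. For the next theorem it is enough that (2) hold from some time on, since the iteration can be restarted there without changing the regularization path.

The main result is the following.

**Theorem 4.** *Assume that $f$ has no minimizer and that (2) holds. Then for any $\bar u\in\mathbb R^d$,*
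$$\lim_{t\to\infty}\frac{w_t}{\|w_t\|}=\bar u\quad\Longleftrightarrow\quad\lim_{B\to\infty}\frac{\bar w(B)}{B}=\bar u.$$

**Proof.** We index both paths by the radius. For real $B>0$, let $\tau(B)$ be the first $t$ with $\|w_t\|\ge B-c$. This time is finite by Lemma 2(b), is nondecreasing in $B$, and tends to infinity with $B$. By Lemma 2(c),
$$B-c\le\|w_{\tau(B)}\|\le B\qquad\text{whenever }B\ge\|w_0\|.$$
Put
$$v_B:=\frac{w_{\tau(B)}}{B},\qquad u_B:=\frac{\bar w(B)}{B}.$$
For large $B$ both vectors lie in the unit ball, and $\|v_B\|\to1$. If $w_t/\|w_t\|\to\bar u$, then also $v_B\to\bar u$. Hence, whichever side of the equivalence is assumed, one of $v_B$ and $u_B$ converges to $\bar u$.

Fix $q\in(0,1)$. For large $B$ we have $f(\bar w(B))\le f(w_{\tau(B)})$, because $\|w_{\tau(B)}\|\le B$. Apply Lemma 2(a) with $w=\bar w(B)$ at the times $\tau(qB)\le\tau(B)$, and divide by $B$:
$$\|v_B-u_B\|\le\|q\,v_{qB}-u_B\|.\tag{3}$$
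Square both sides and cancel $\|u_B\|^2$. Since $\|v_B\|$ and $\|v_{qB}\|$ tend to $1$,
$$\langle v_B,u_B\rangle\ \ge\ q\,\langle v_{qB},u_B\rangle+\frac{1-q^2}{2}-o(1)\qquad\text{as }B\to\infty.\tag{4}$$

Let $m:=\liminf_{B\to\infty}\langle v_B,u_B\rangle\in[-1,1]$. The inner product on the right of (4) also has limit inferior $m$, because
$$\langle v_{qB},u_B\rangle=\begin{cases}\langle v_B,u_B\rangle+o(1)&\text{if }v_B\text{ converges},\\ \langle v_{qB},u_{qB}\rangle+o(1)&\text{if }u_B\text{ converges}.\end{cases}\tag{5}$$
Thus (4) gives $m\ge qm+(1-q^2)/2$, that is, $m\ge(1+q)/2$. Letting $q\uparrow1$ shows that $m=1$, and so
$$\|v_B-u_B\|^2\le2-2\langle v_B,u_B\rangle\to0.$$
Therefore both $v_B$ and $u_B=\bar w(B)/B$ converge to $\bar u$.

It remains to pass from the times $\tau(B)$ to all times. Given a large $t$, take $B=\|w_t\|$. Then $\tau(B)\le t$ and $f(\bar w(B))\le f(w_t)$, so Lemma 2(a) gives
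$$\left\|\frac{w_t}{\|w_t\|}-u_B\right\|\le\|v_B-u_B\|.\tag{6}$$
As $t\to\infty$ we have $B\to\infty$, and hence $w_t/\|w_t\|\to\bar u$. $\blacksquare$

**Remark 5.** The identity (5) needs less than convergence. It holds if, for each $q\in(0,1)$, either $v_{qB}-v_B\to0$ or $u_{qB}-u_B\to0$. Under this weaker assumption the same proof shows that
$$\frac{w_t-\bar w(\|w_t\|)}{\|w_t\|}\to0.$$
So if either path turns slowly enough, their directions merge, whether or not they have a limit.

## 3 Convergence for linear classification with arbitrary data

If $\ell$ is convex, differentiable, and strictly decreasing to $0$, then $\mathcal R$ is convex, differentiable, and nonnegative. Theorem 1 is therefore the case $f=\mathcal R$ of Theorem 4, for separable and nonseparable data alike.

Theorem 15 of Ji et al. (2020) also describes the bounded component of the two paths, using the decomposition of Ji and Telgarsky (2019). To state it, write $z_i:=y_ix_i$ and
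$$K:=\{u\in\mathbb R^d:\langle u,z_i\rangle\ge0\text{ for all }i\}.$$
Let $D_c$ be the set of indices $i$ such that $\langle u,z_i\rangle>0$ for some $u\in K$, and let $D_s$ be the set of remaining indices. Define
$$S:=\operatorname{span}\{z_i:i\in D_s\},\qquad\mathcal R_s(w):=\frac1n\sum_{i\in D_s}\ell(\langle w,z_i\rangle),$$
and let $\Pi_S$ be the orthogonal projection onto $S$.

**Proposition 6.** *Let $\ell$ be strictly convex, differentiable, and strictly decreasing to $0$, and assume (2) for $f=\mathcal R$.*

*(a) $\mathcal R_s$ has a unique minimizer $w^\star$ over $S$, and both $\Pi_Sw_t$ and $\Pi_S\bar w(B)$ converge to $w^\star$.*

*(b) If $D_c\ne\emptyset$, then $\|w_t\|\to\infty$ and $\|\bar w(B)\|\to\infty$. If moreover one of the limits in Theorem 1 exists, then both exist, coincide, and belong to $S^\perp$.*

Part (a) is a property of every minimizing sequence of $\mathcal R$, and part (b) follows from part (a) and Theorem 1. Appendix B has the details.

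## 4 Concluding remarks and open problems

The agreement between the two directions is a fact about convex functions and Euclidean balls. The loss and the data are needed to decide whether a limiting direction exists, and to identify it.

The proof gives no rate. Since (3) holds at finite radii, it may be a useful starting point for one: how much of a convergence rate for one path is inherited by the other?

Ji et al. (2020, Proposition 13) construct a loss whose regularization path has no limiting direction. Remark 5 handles slow oscillation, but says nothing about fast oscillation. How far apart can the two directions remain in that case?

Finally, Lemma 2(a) has a counterpart for Bregman divergences. It would be natural to try the comparison of two radii on the mirror descent results of Sun et al. (2023), with the aim of removing separability.

## Appendix A. Omitted proof from Section 2

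**Proof of Lemma 2.** Condition (2) says that
$$\|w_{k+1}-w_k\|^2\le2\eta\big(f(w_k)-f(w_{k+1})\big).$$
In particular $f(w_k)$ is nonincreasing, and (c) follows. Combining this bound with convexity, for any $w$,
$$\|w_{k+1}-w\|^2-\|w_k-w\|^2=2\eta\langle\nabla f(w_k),w-w_k\rangle+\|w_{k+1}-w_k\|^2\le2\eta\big(f(w)-f(w_{k+1})\big).$$
Sum over $s\le k<t$ and use $f(w_{k+1})\ge f(w_t)$:
$$\|w_t-w\|^2\le\|w_s-w\|^2+2\eta(t-s)\big(f(w)-f(w_t)\big).$$
This proves (a). Taking $s=0$ gives $f(w_t)\le f(w)+\|w_0-w\|^2/(2\eta t)$ for every $w$, so $f(w_t)\to\inf f$. A bounded subsequence of $(w_t)$ would then have a cluster point minimizing $f$, which proves (b). $\blacksquare$

## Appendix B. Omitted proof from Section 3

**Proof of Proposition 6.** The definition of $D_s$ gives $K\subseteq S^\perp$. For each $i\in D_c$, choose a vector of $K$ having positive inner product with $z_i$, and let $p$ be the sum of these vectors ($p=0$ if $D_c=\emptyset$). Then $p\in K$, and $\langle p,z_i\rangle>0$ for all $i\in D_c$.

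(a) For every $w$,
$$\mathcal R(w)\ \ge\ \mathcal R_s(w)=\mathcal R_s(\Pi_Sw)=\lim_{r\to\infty}\mathcal R(w+rp).$$
Hence $\inf\mathcal R=\inf_S\mathcal R_s$, and $\Pi_S$ maps minimizing sequences of $\mathcal R$ to minimizing sequences of $\mathcal R_s$ on $S$. The sequence $(w_t)$ is minimizing by Lemma 2(b). By the definition of $\bar w$, so is $(\bar w(B_k))$ whenever $B_k\to\infty$.

It now suffices to show that $\mathcal R_s$ is strictly convex and coercive on $S$, since then it has a unique minimizer there, to which every minimizing sequence converges. We may assume $S\ne\{0\}$. Strict convexity holds because $\ell$ is strictly convex and the $z_i$ with $i\in D_s$ span $S$.

For coercivity, observe that every unit vector $u\in S$ satisfies $\min_{i\in D_s}\langle u,z_i\rangle<0$. Otherwise $u+rp\in K\subseteq S^\perp$ for large $r$, and as $p\in S^\perp$, this would give $u\in S\cap S^\perp=\{0\}$. By compactness of the unit sphere of $S$, these minima are all at most $-\delta$ for some $\delta>0$. Thus
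$$\mathcal R_s(w)\ge\frac1n\,\ell(-\delta\|w\|)\qquad\text{for all }w\in S.$$
The right side tends to infinity with $\|w\|$, because $\ell$ is convex and strictly decreasing.

(b) If $D_c\ne\emptyset$, then $\mathcal R(w+p)<\mathcal R(w)$ for every $w$. So $\mathcal R$ has no minimizer, every minimizing sequence tends to infinity in norm, and Theorem 1 applies. By (a), $\Pi_Sw_t/\|w_t\|\to0$, so the common limit, if it exists, lies in $S^\perp$. $\blacksquare$
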